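# A Note on a Direct Proof for the Inverse Max Flow Problem under Chebyshev Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible, nonmaximum flow in a network with finite lower and upper bounds and nonnegative arc weights. Güler and Hamacher proved that the smallest weighted $\ell_\infty$ change of the bounds that makes this flow maximum is the value of a maximum capacity path in the residual graph. We prove this by letting every augmenting path give up one of its cheapest arcs. The argument needs neither bottleneck duality nor a threshold construction. Its only tool is the augmenting path criterion, whose proof is included. We also derive their reduction of the bicriteria problem to a minimum cut.

**Keywords:** inverse optimization, maximum flows, augmenting paths, maximum capacity path

## 1 Introduction

In an *inverse optimization problem* a feasible solution is prescribed, and the data are to be adjusted as little as possible so that this solution becomes optimal. Heuberger [9] surveys the combinatorial problems of this type. For maximum flows the data are the bounds on the arcs. Yang *et al.* [12] measure the adjustment in the rectilinear norm, and Liu and Zhang [10] in the weighted Hamming distance.

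For the Chebyshev norm, Deaconu [3] gives an $O(m\log n)$ algorithm on networks with $n$ nodes and $m$ arcs, and also discusses changes of lower bounds. Güler and Hamacher [8, Theorem 7] identify the optimal value with that of a maximum capacity path problem. They restate the inverse problem as a bottleneck cut problem and transfer it to the residual graph. They then pass from cuts to paths by the theorem of Edmonds and Fulkerson [4] on blocking clutters, whose hypothesis they verify by a second use of the max-flow min-cut theorem.

The shortest earlier route known to us is the threshold argument, which is standard for bottleneck objectives (see, e.g., Bérczi *et al.* [2]). In the present setting it has three steps:

1. For each budget $\lambda$, define the bounds that remove all residual arcs costing at most $\lambda$.
2. Show that these bounds work whenever any change within the budget does.
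3. Identify the least sufficient budget with the capacity of a best path.

We understand Deaconu's algorithm to rest on this idea, although we have not compared our proof with his full text.

In this note we dispense with both the duality and the thresholds. Each augmenting path has to be destroyed, and destroying a single path costs the price of its cheapest arc. Under the Chebyshev norm, doing this for all paths at once costs only the largest of these prices. This is already the formula of Güler and Hamacher. The saving over [8] is the entire passage through bottleneck cuts and clutters. The saving over the threshold argument is smaller, since that argument is short too: no auxiliary family of bounds is introduced, and no critical budget has to be identified.

The ingredients have precedents. The augmenting path criterion and its proof are due to Ford and Fulkerson [5]. Removing a cheapest arc of each obstruction is a simultaneous version of the greedy idea that Güler and Hamacher [7] use for the capacity inverse minimum cost flow problem. Choosing one element from every set of a family is also the usual way to prove the distributive law for max and min, and Ghrist *et al.* [6] use distributivity in their treatment of bottleneck duality. We contribute only the short proof, and claim no new formula or running time.

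Throughout, $G=(N,A)$ is a finite digraph with $n$ nodes, $m$ arcs and two distinct nodes $s$ and $t$. Parallel and antiparallel arcs are allowed. A *flow* is a vector $f\in\mathbb R^A$ whose net outflow is zero at every node other than $s$ and $t$. Its *value* $v(f)$ is the net outflow at $s$. It is *feasible* for bounds $l,u\in\mathbb R^A$ if $l\le f\le u$, and *maximum* if it is feasible and no feasible flow has a larger value. All paths are directed and elementary, i.e., they repeat no node.

## 2 The Inverse Problem under $\ell_\infty$ Norm

Let $\tilde f$ be a feasible flow for $(l,u)$ that is not maximum, and let $w\in\mathbb R^A$ be nonnegative. A pair $(\hat l,\hat u)$ of real vectors is a *solution* if $\tilde f$ is a maximum flow for these bounds. In particular, a solution satisfies $\hat l\le\tilde f\le\hat u$. The problem $\ell_\infty$-InvMaxFlow asks for a solution that minimizes the *deviation*

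$$\max_{a\in A}\ \max\{w_a|\hat l_a-l_a|,\ w_a|\hat u_a-u_a|\}. \tag{1}$$

The *residual graph* of a feasible flow $f$ has node set $N$. For each arc $a=(i,j)$ it contains a *forward copy* from $i$ to $j$ if $f_a<u_a$, and a *backward copy* from $j$ to $i$ if $f_a>l_a$. Copies of different arcs are kept distinct. We begin with the classical optimality condition.

**Lemma 1.** ***(Ford and Fulkerson [5])*** *For any bounds, a feasible flow $f$ is maximum if and only if its residual graph has no $s-t$ path.*

**Proof:** Given such a path, raise $f$ by $\varepsilon$ on the arcs whose forward copies it uses, and lower $f$ by $\varepsilon$ on those whose backward copies it uses. For small $\varepsilon>0$ this gives a feasible flow of value $v(f)+\varepsilon$.

If there is no such path, the set $S$ of nodes reachable from $s$ in the residual graph does not contain $t$. No residual arc leaves $S$, so $f_a=u_a$ on the arcs of $G$ leaving $S$ and $f_a=l_a$ on those entering $S$. For any feasible flow $g$, summing net outflows over $S$ gives

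$$v(g)=\sum_{a\text{ leaves }S}g_a-\sum_{a\text{ enters }S}g_a\ \le\sum_{a\text{ leaves }S}f_a-\sum_{a\text{ enters }S}f_a=v(f).$$

■

Let $G(\tilde f)$ be the residual graph of $\tilde f$ for the original bounds, and give its arcs the capacities

$$c_e=\begin{cases}w_a(u_a-\tilde f_a)&\text{if } e \text{ is the forward copy of } a,\\ w_a(\tilde f_a-l_a)&\text{if } e \text{ is the backward copy of } a.\end{cases} \tag{2}$$

To *close* $e$ means to reset the corresponding bound, $u_a$ or $l_a$ respectively, to $\tilde f_a$. This keeps $\tilde f$ feasible, deletes $e$ from the residual graph without otherwise changing that graph, and contributes the term $c_e$ to (1).

Let $\mathcal P$ be the set of $s-t$ paths in $G(\tilde f)$. It is finite, and by Lemma 1 it is nonempty. We can now prove the main theorem of [8].

**Theorem 2.** *The optimal value of $\ell_\infty$-InvMaxFlow is attained and equals the maximum capacity of an $s-t$ path in $G(\tilde f)$, that is,*

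$$c^*=\max_{P\in\mathcal P}\ \min_{e\in P}c_e. \tag{3}$$

**Proof:** Take any solution and any $P\in\mathcal P$. By Lemma 1, some arc of $P$ is missing from the residual graph for the new bounds. Since $\tilde f$ is still feasible, that arc has been closed, so the deviation is at least $\min_{e\in P}c_e$. As $P$ was arbitrary, the deviation is at least $c^*$.

Conversely, choose an arc of least capacity on each $P\in\mathcal P$, close all the chosen arcs, and keep the other bounds. No $s-t$ path survives, so Lemma 1 shows that this is a solution. Its deviation is the largest capacity of a chosen arc, which is (3).

■

The theorem asserts in particular that a nonmaximum flow has an augmenting path. Thus the harder half of Lemma 1, our only tool, is something that every proof of the theorem must establish or assume.

The paths need not be enumerated in a computation. The number $c^*$ can be found in $O(m+n\log n)$ time by the maximum capacity version of Dijkstra's algorithm [11]. One further graph search yields an optimal solution of the form sought in [8].

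**Corollary 3.** *Let $S$ be the set of nodes reachable from $s$ in $G(\tilde f)$ along arcs with $c_e>c^*$. Then $t\notin S$, and closing the arcs of $G(\tilde f)$ that leave $S$ gives an optimal solution in which at most one bound of each arc of $G$ is changed. Given $c^*$, this solution can be found in $O(n+m)$ time.*

**Proof:** By (3), $t\notin S$. Every path in $\mathcal P$ therefore uses an arc leaving $S$, and all such arcs have $c_e\le c^*$. By Lemma 1 and Theorem 2, closing them gives an optimal solution. The two copies of an arc have opposite directions, so at most one of them leaves $S$. A breadth-first search finds $S$ in the stated time.

■

## 3 The Bicriteria Inverse Problem

Güler and Hamacher [8] also ask for an optimal solution of $\ell_\infty$-InvMaxFlow that changes as few bounds as possible. They reduce this problem to a minimum cut, referring to [10] for correctness. We give the proof, under the assumptions of Section 2.

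An *$s-t$ cut* is a node set containing $s$ but not $t$. Its capacity is the total capacity of the arcs leaving it. On $G(\tilde f)$ define

$$c'_e=\begin{cases}1&\text{if } c_e\le c^*,\\ m+1&\text{if } c_e>c^*.\end{cases} \tag{4}$$

We use $m+1$ in place of the constant $n^2/4+1$ of [8] because the residual graph may have parallel arcs.

**Theorem 4.** *Closing the arcs that leave a minimum $s-t$ cut of $G(\tilde f)$ with respect to $c'$ gives a solution of deviation $c^*$. No solution of deviation $c^*$ changes fewer bounds.*

**Proof:** Let $k$ be the minimum capacity of a cut. At most $m$ arcs leave the set $S$ of Corollary 3, and each has $c'_e=1$, so $k\le m$. Hence exactly $k$ arcs leave a minimum cut, and all of them have $c_e\le c^*$. Closing them destroys every path in $\mathcal P$. By Lemma 1 and Theorem 2, the result is a solution of deviation $c^*$, and it changes $k$ bounds.

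Now take any solution of deviation $c^*$, and let $D$ be the set of arcs of $G(\tilde f)$ that it closes. It changes at least $|D|$ bounds, and $c'_e=1$ for all $e\in D$. As in the proof of Theorem 2, $D$ meets every path in $\mathcal P$. The nodes reachable from $s$ in $G(\tilde f)-D$ thus form an $s-t$ cut whose leaving arcs all lie in $D$. It follows that $k\le|D|$.

■

After parallel arcs are merged by adding their capacities $c'$, a minimum cut can be computed in $O(n^3)$ time [1]. The bicriteria problem is therefore solved in the strongly polynomial time $O(m+n^3)$.
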